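# Random Learning Times for High Dimensional Linear Gaussians: a Gaussian Analytic Function Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when least squares learns a linear system that has a large explosive invariant subspace and is driven by isotropic Gaussian noise. For a Jordan block of size $n$ and eigenvalue $\lambda>1$, the error begins to decay geometrically at time $\tau^*n+O(\log n)$, which we locate to within $O(1)$ steps. The constant $\tau^*$ *remains random as $n\to\infty$*. It is an explicit function of the zeros of a Gaussian analytic function. Each zero is an explosive mode that the noise has failed to excite, and least squares reports that mode as stable until a computable time. For a class of non-normal systems that includes Jordan blocks, we find the exact limit of the error when the trajectory length is a multiple of the dimension above an explicit threshold. At high accuracy the obstruction applies to every estimator. On a class of regular explosive systems, the minimax sample complexity is $\Theta(n\log\frac1\delta+\log\frac1\epsilon)$ from one trajectory and $\Theta(n+\log\frac1\delta+\log\frac1\epsilon)$ from two.

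## I. Introduction

Instability is usually thought to help system identification, because it amplifies the state relative to the noise [2]. The known exception is an explosive eigenvalue with two independent eigenvectors, which makes Ordinary Least Squares (OLS) inconsistent [3], [4]. Systems without this defect are called regular. For regular explosive systems, the bounds of [5], [6] give exponential convergence, but they do not determine the dependence on dimension.

Naeem [1] argued that regularity is not enough in high dimensions. That paper reports an experiment in which OLS fails on a regular system with an explosive Jordan block of size 47. It suggests that the least singular value of the data matrix does not concentrate, and that the excitation should be redesigned. The supporting argument is heuristic, and the follow-up [7] concerns stable blocks. Dimension-dependent hardness is also known for under-excited systems [8], but here every coordinate receives independent noise. So does a large regular explosive block obstruct learning, and for how long?

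For a Jordan block the answer is contained in the random function
$$F(z)=\sum_{t,j\ge0}w_{t,j}\,z^{-t-1}(z-\lambda)^j,\qquad |z|>1,\ |z-\lambda|<1,$$
where $w_{t,j}$ is the noise entering coordinate $j$ at time $t$. Every point of this domain is an approximate eigenvalue of the block, and $F(z)$ is the amplitude with which the noise excites it. At a zero of $F$ the mode is *dormant*. We show that it stays dormant for about $n\kappa(z)$ steps, so that learning takes about $\tau^*n$ steps, where
$$\kappa(z)=\frac{1}{\log|z|}\log\left|\frac{\lambda z-1}{z-\lambda}\right|,\qquad \tau^*=\max_{F(z)=0}\kappa(z).$$
The tail of $\tau^*$ is of order $\lambda^{-\tau}$, so dimension and log-confidence *multiply* in the sample complexity. Two independent trajectories have no common zero, and a single restart turns the product into a sum.

Several ingredients are borrowed. Splitting an explosive trajectory into a growing part and a function of future noise is classical [9], and the second part causes the inconsistency in [3], [4]. Lemma 4 is a form of the standard theory of model spaces [10]. Approximate eigenvalues of Toeplitz matrices are treated in [11]. Zeros of Gaussian analytic functions [12] are known to describe outlying eigenvalues of randomly perturbed Jordan blocks [13]. We know of no earlier result connecting them to identification.

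Section II collects notation and tools. Section III describes the singular values of the data matrix of any regular explosive system, and Section IV expresses that description through the zeros of $F$. Section V proves the limit theorems for OLS, and Section VI the minimax theorem. Section VII returns to the example of [1], and Section VIII concludes.

## II. Notation and Preliminaries

*1) Notation:* The system is
$$x_{t+1}=Ax_t+w_t,\qquad x_0=0,\qquad w_t\sim\mathcal N(0,I)\ \text{i.i.d.}$$
The data matrix is $X=X_N=[x_0,\dots,x_{N-1}]$, and the OLS estimate is $\hat A_N=[x_1,\dots,x_N]X^\dagger$. We write $\sigma_{\min}(X)^2$ for the least eigenvalue of $XX^*$. It is nondecreasing in $N$. Matrix norms are operator norms.

Coordinates are numbered from $0$. The Jordan block $J_n(\lambda)$ has its ones below the diagonal. A matrix is *explosive* if all its eigenvalues have modulus greater than one. An explosive matrix is regular exactly when it has a cyclic vector, and then almost every vector is cyclic.

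Put $x_t=w_t=0$ for $t<0$, and let $\mathcal H=\ell^2(\{t\in\mathbb Z:t<N\})$. We identify $p\in\mathcal H$ with $p(z)=\sum_{t<N}p_tz^t$ for $|z|>1$. Define operators on $\mathcal H$ by
$$Xp=\sum_{t<N}p_tx_t,\qquad E_lp=\sum_{t<N}p_tw_{t+l}\quad(l\in\mathbb Z).$$
This only pads $X$ with zero columns. If $X$ has full row rank, then $\hat A_N-A=E_0X^\dagger$.

Constants $c,C>0$ never depend on $n$ or $N$. In Sections IV and V they may depend on the noise realization. In Section VI they depend only on $\lambda$.

*2) Preliminaries:* The first lemma adapts an argument from smoothed analysis [14].

**Lemma 1.** For every $A\in\mathbb R^{n\times n}$, $N>n$ and $s\in(0,1)$,
$$\mathbb P\left[\sigma_{\min}(X_N)\le\frac{s\sqrt{N-n}}{2(1+\|A\|)}\right]\le5^n(\sqrt e\,s)^{N-n}.$$

*Proof.* The map $(x_1,\dots,x_{N-1})\mapsto(w_0,\dots,w_{N-2})$ has norm at most $1+\|A\|$. Hence $(1+\|A\|)[x_1,\dots,x_{N-1}]$ is distributed as a standard Gaussian matrix plus an independent matrix.

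Complete a unit vector $v$ to an orthonormal basis. Then $1/\|X^\dagger v\|$ is the distance from $v^TX$ to the span of the other $n-1$ rows in that basis. By Anderson's inequality, $(1+\|A\|)^2\|X^\dagger v\|^{-2}$ stochastically dominates $\chi^2_{N-n}$. Now use $\mathbb P[\chi_k^2\le s^2k]\le(\sqrt e\,s)^k$ and a $\frac12$-net of size at most $5^n$. ∎

The next lemma says that every time at which OLS is accurate forces the data to grow along an approximate explosive eigenvector.

**Lemma 2.** Let $\epsilon\le\frac14(\|A\|+2)^{-k}$ and $|z|>1$, and let $u$ be a unit row vector with $\|uA-zu\|\le\epsilon$. Suppose $N_k<\dots<N_1<N_0$ and $\|\hat A_{N_i}-A\|\le\epsilon$ for $1\le i\le k$. Then
$$\sigma_{\min}(X_{N_k})\le2|z|^{-k}\|uX_{N_0}\|.$$

*Proof.* Since $\hat A_NX_N$ is $[x_1,\dots,x_N]$ times an orthogonal projection, $\|v\hat A_NX_N\|\le\|vX_{N+1}\|$ for every row $v$. Put $u_0=u$ and $u_i=u_{i-1}\hat A_{N_i}/z$. Then $\|u_iX_{N_i}\|\le|z|^{-1}\|u_{i-1}X_{N_{i-1}}\|$. Also $\|u_i-u\|\le(\|A\|+1)\|u_{i-1}-u\|+2\epsilon$, so $\|u_k\|\ge\frac12$. ∎

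**Theorem 3** (Corona theorem with bounds, [15, Ch. VIII]). There is an absolute constant $C$ with the following property. If $f_1,f_2$ are holomorphic on an open disc and $0<h\le\max_i|f_i|\le1$ there, then $b_1f_1+b_2f_2=1$ for some holomorphic $b_1,b_2$ with $|b_i|\le Ch^{-C}$.

## III. Singular Values of the Data Matrix of a Regular Explosive System

Let $A$ be regular and explosive, with eigenvalues $\lambda_1,\dots,\lambda_n$ and characteristic polynomial $\chi$. Put
$$B(z)=\prod_{i=1}^n\frac{z-\lambda_i}{\bar\lambda_iz-1},\qquad W(z)=\frac{z^{-N}}{B(z)}.$$
Both have modulus one on the unit circle. For a cyclic vector $v$, define a row vector $a_v$ by
$$a_vf(A)v=\sum\operatorname{Res}\frac fB.\tag{1}$$
Here $f$ is holomorphic near the spectrum, and the residues are summed over the spectrum. This is well defined because $f(A)v=0$ exactly when $\chi$ divides $f$. Define $K_v:\mathcal H\to\mathbb C^n$ and $O_v:\mathbb C^n\to\ell^2$ by
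$$K_vp=p(A)v,\qquad O_vg=(a_vA^{-N-k}g)_{k\ge1}.$$

**Lemma 4.** The operator $V=O_vK_v$ does not depend on $v$. It is a partial isometry with kernel $B\mathcal H$. The operator $O_v$ is injective and has the same range as $V$.

*Proof.* By (1), $(Vp)_k=\sum\operatorname{Res}z^{-k}Wp$. Since $z^{-k}Wp=O(z^{-2})$ at infinity, this is minus the Fourier coefficient of index $k-1$ of $Wp$ on the unit circle.

Multiplication by $W$ embeds $\mathcal H$ isometrically in $L^2$ of the circle. It maps $B\mathcal H$ onto the span of the negative powers, so it maps $(B\mathcal H)^\perp$ into the span of the nonnegative powers. Thus $V$ vanishes on $B\mathcal H$ and is isometric on its orthogonal complement. That complement has dimension $n$, so $V$ has rank $n$, which gives the last assertion. ∎

Write $\Pi=V^*V$. Both $V$ and $\Pi$ are deterministic.

The vector $\xi=\sum_{t\ge0}A^{-t-1}w_t$ has a density, so it is almost surely cyclic. For every $t\in\mathbb Z$ we have $x_t=A^t\xi-\sum_{l\ge0}A^{-l-1}w_{t+l}$. Equivalently,
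$$X=K_\xi-R,\qquad R=\sum_{l\ge0}A^{-l-1}E_l.$$
Put $O=O_\xi$ and $\gamma_k=a_\xi A^{-N-k}$. Lemma 4 gives
$$Xp=g\iff Vp=O(g+Rp),\qquad (ORp)_k=\sum_{l\ge0}\gamma_{k+l+1}E_lp.\tag{2}$$

**Theorem 5.** If $h:=\sum_{k\ge1,\,l\ge0}\|\gamma_{k+l+1}\|\|E_l\|<1$, then $X$ has full row rank and
$$(1+h)^{-2}\sum_{k\ge1}\gamma_k^*\gamma_k\preceq(XX^*)^{-1}\preceq(1-h)^{-2}\sum_{k\ge1}\gamma_k^*\gamma_k.$$

*Proof.* We have $OX=V-OR$ and $\|OR\|\le h$. So the $n$ singular values of $OX$, as a map into the range of $V$, lie in $[1-h,1+h]$. The map $O$ is a bijection onto that range, and $O^*O=\sum_k\gamma_k^*\gamma_k$. ∎

**Remark 6.** The norm of $R$ can be exponential in $n$, but only $OR$ enters (2). The problem is reduced to finding how long $A^{-1}$ takes to contract the single random vector $a_\xi$.

## IV. Structure of Large Explosive Invariant Subspaces

**Definition 7.** An *explosive chain* consists of real $n\times n$ matrices $A_n$, a bounded open set $D\subset\{|z|>1\}$, and a nowhere vanishing holomorphic map $\varphi=(\varphi_0,\varphi_1,\dots):D\to\ell^2$, subject to two conditions. Write $\varphi^{(n)}$ for the row $(\varphi_0,\dots,\varphi_{n-1})$ and $\chi_n$ for the characteristic polynomial of $A_n$.

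1. Every entry of $\varphi^{(n)}(z)(zI-A_n)$ is divisible by $\chi_n$ on $D$.
2. The eigenvalues of all the $A_n$ lie in one compact subset of $D$, and their empirical distribution converges to a measure $\mu$.

Here are three examples.

- For $J_n(\lambda)$ with $\lambda>1$, take $\varphi_j=(z-\lambda)^j$ and $D=\{|z|>1,\ |z-\lambda|<1\}$.
- For a direct sum of Jordan blocks with distinct real explosive eigenvalues and proportional sizes, interleave the coordinates. Let $D$ be a union of small disjoint discs, and let each block's functions vanish outside its own disc.
- For the tridiagonal matrix with subdiagonal $1$, superdiagonal $b\in(0,1)$ and diagonal $\lambda>1+2\sqrt b$, take $\varphi_j=\chi_j$. Let $D$ be the part of $\{|z|>1\}$ inside the ellipse $\lambda+e^{i\theta}+be^{-i\theta}$. These matrices have simple eigenvalues.

For $|z|>1$ and $|\omega|=1$, define
$$\kappa(z)=\frac1{\log|z|}\int\log\left|\frac{\bar\lambda z-1}{z-\lambda}\right|d\mu(\lambda),\qquad P(\omega)=\int\frac{|\lambda|^2-1}{|\omega-\lambda|^2}\,d\mu(\lambda),$$
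and put $\tau_0=\limsup_{D\ni z\to\partial D}\kappa(z)$. The identity
$$|\bar\lambda z-1|^2=|z-\lambda|^2+(|\lambda|^2-1)(|z|^2-1)\tag{3}$$
shows that $\kappa$ extends continuously to the unit circle, with boundary value $P$.

We drive the systems of all sizes by one array $(w_{t,j})_{t,j\ge0}$ of independent standard Gaussians. Put
$$F_n(z)=\sum_{t\ge0}z^{-t-1}\varphi^{(n)}(z)w_t,\qquad F=\lim_nF_n.$$
The limit exists locally uniformly almost surely, because the increments are independent and have summable variances in $L^2$ of each relatively compact open set.

The zeros of $F$ are almost surely simple. Indeed, where $\varphi_j\ne0$ we have $zF/\varphi_j=w_{0,j}+H$, with $H$ independent of $w_{0,j}$. A multiple zero would make $-w_{0,j}$ one of the countably many critical values of $H$.

For large $n$, $\varphi^{(n)}$ does not vanish on the spectrum of $A_n$, so almost surely neither does $F_n$. For a zero $z$ of $F$, let $z^{(n)}\to z$ be the nearby zero of $F_n$ given by Hurwitz's theorem. The *waking time* of $z$ is
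$$t_n(z)=\frac{-\log|B(z^{(n)})|+\frac12\log n}{\log|z^{(n)}|}.$$

**Lemma 8.** Let $\tau'>\tau_0$.

1. We have $\kappa\le\tau'$ near the unit circle. Hence $P\le\tau_0$ and $\tau_0\ge1$.
2. Almost surely there are $r>1$ and a finite set $\mathcal Z$ of zeros of $F$, all of modulus greater than $r$, with the following properties. Every other zero satisfies $t_n(z)/n\to\kappa(z)<\tau'$. For all large $n$, all $N\ge\tau'n$ and all $k\ge1$,
$$\Big\|\gamma_k-\sum_{z\in\mathcal Z}d(z)\,(z^{(n)})^{-k}\varphi^{(n)}(z^{(n)})\Big\|\le Cr^{\tau'n-N-k},\tag{4}$$
where the scalars $d(z)$ satisfy $|d(z)|\asymp n^{-1/2}|z^{(n)}|^{t_n(z)-N}$.

*Proof.* Choose an open set $\Omega$ with polygonal boundary and closure in $D$. Let it contain the compact set of Definition 7 and the closure of $\{z\in D:\kappa\ge\tau'\}$, and let $F$ have no zero on $\partial\Omega$. Put $r=\min_{\overline\Omega}|z|$, and let $\mathcal Z$ be the set of zeros in $\Omega$.

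The function $(\kappa-\tau')\log|z|$ is harmonic on $\{|z|>1\}\setminus\overline\Omega$. It is nonpositive on the boundary and tends to $-\infty$ at infinity. The maximum principle proves part 1, since $P$ has mean one.

Away from the compact set of Definition 7, $-\frac1n\log|B|\to\kappa\log|z|$ locally uniformly. This proves the claim about the zeros outside $\mathcal Z$. It also gives $|W|\le|z|^{\tau'n-N}$ on $\partial\Omega$ for large $n$.

By the divisibility condition, $\varphi^{(n)}f(A_n)\equiv f\varphi^{(n)}$ modulo $\chi_n$. In particular $\varphi^{(n)}\xi\equiv F_n$. So if $g=f(A_n)\xi$, then $f\equiv\varphi^{(n)}g/F_n$ near the spectrum. By (1) and the residue theorem,
$$\gamma_k=\frac1{2\pi i}\oint_{\partial\Omega}\frac{z^{-k}W\varphi^{(n)}}{F_n}\,dz-\sum_{z\in\mathcal Z}\frac{W(z^{(n)})}{F_n'(z^{(n)})}(z^{(n)})^{-k}\varphi^{(n)}(z^{(n)}).$$
This is (4), because $F_n'(z^{(n)})\to F'(z)\ne0$ and $\sqrt n\,|W(z^{(n)})|=|z^{(n)}|^{t_n(z)-N}$. ∎

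## V. System Identification from One Trajectory

### A. The limit of Ordinary Least Squares

Let $A=A_n\oplus A_s$, where $(A_n)$ is an explosive chain and $A_s$ is a fixed matrix, possibly empty, with spectral radius below one. The noise of the stable block is the same for all $n$. The operators $V,\Pi,O,R$ refer to the explosive block, while $X$ and $E_l$ include all coordinates.

For $\tau>\tau_0$, define a measure on the unit circle and its moments by
$$d\nu=\Big(1-\frac{P(e^{i\theta})}\tau\Big)\frac{d\theta}{2\pi},\qquad\nu_l=\int\omega^l\,d\nu(\omega).$$
Its density is positive by Lemma 8.

**Lemma 9.** Put $Q_{ll'}=N^{-1}E_l(I-\Pi)E_{l'}^*$. Almost surely, $\|E_l\|\le C\sqrt{N+|l|}$ for all $l$ and all $N\ge n$. Moreover, along every sequence with $n\to\infty$ and $N/n\to\tau\in(\tau_0,\infty)$, the following limits hold entry by entry:
$$Q_{ll'}\to\nu_{l-l'}I,\qquad Q_{l0}Q_{0l'}\to\Big(\nu_l\nu_{-l'}+\frac{\nu_{l-l'}}\tau\Big)I,\qquad N^{-1/2}E_lV^*\to0.$$

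*Proof.* The norm bound follows from the usual tail bound for Gaussian matrices and Borel–Cantelli.

*Means.* The range of $\Pi$ has the Takenaka–Malmquist orthonormal basis [10]
$$\psi_i(z)=z^N\frac{\sqrt{|\lambda_i|^2-1}}{\bar\lambda_iz-1}\prod_{j<i}\frac{z-\lambda_j}{\bar\lambda_jz-1},\qquad 1\le i\le n.$$
On the unit circle, $\frac1n\sum_i|\psi_i|^2\to P$ uniformly.

Fix $\tau'\in(\tau_0,\tau)$ and $\varrho>1$ close to one. On $|z|=1/\varrho$, the product in $\psi_i$ has modulus at most $1/|B(1/\bar z)|$. By part 1 of Lemma 8, $|\psi_i|\le C\varrho^{(\tau'+o(1))n-N}$ there. Cauchy's estimate now shows that the restriction of $\Pi$ to negative times tends to zero in Hilbert–Schmidt norm. Therefore
$$\sum_{s\ge0}\Pi_{s-l,s-l'}=\int e^{i(l-l')\theta}\sum_i|\psi_i|^2\,\frac{d\theta}{2\pi}+O(1).$$
Since $\mathbb EQ_{ll'}=N^{-1}\sum_{s\ge0}(I-\Pi)_{s-l,s-l'}\,I$, with indices restricted to times below $N$, we get $\mathbb EQ_{ll'}\to\nu_{l-l'}I$.

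*Fluctuations.* An entry of $NQ_{ll'}$ is a Gaussian quadratic form of Hilbert–Schmidt norm $O(\sqrt N)$. An entry of $E_lV^*$ is a centered Gaussian of variance at most one. So the entries of $Q_{ll'}-\mathbb EQ_{ll'}$ and of $N^{-1/2}E_lV^*$ have $L^{12}$ norm $O(N^{-1/2})$. They exceed $N^{-1/4}$ with probability $O(N^{-3})$, which is summable over all pairs $n\le N$. This proves the first and third limits.

*The product.* In $\sum_k(Q_{l0})_{ik}(Q_{0l'})_{kj}$, the terms with $k\in\{i,j\}$ contribute $\nu_l\nu_{-l'}\delta_{ij}$ in the limit. Condition on noise coordinates $i$ and $j$. Let $\alpha$ be row $i$ of $E_l(I-\Pi)$, and let $\beta$ be row $j$ of $E_{l'}(I-\Pi)$.

The other $n+O(1)$ terms are conditionally independent. Each has mean $N^{-2}\sum_{t\ge0}\alpha_t\bar\beta_t$ and $L^{12}$ norm $O(N^{-2}\|\alpha\|\|\beta\|)$. Their centered sum thus has $L^{12}$ norm $O(N^{-1/2})$, and tends to zero as before. The part of $\alpha$ at negative times has norm $o(\sqrt N)$. So the means add up to $\tau^{-1}(Q_{ll'})_{ij}+o(1)$. ∎

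**Theorem 10.** Almost surely the following holds. Take any sequence with $n\to\infty$ and $N/n\to\tau\in(\tau_0,\infty)$ along which, for each zero $z$ of $F$, the difference $t_n(z)-N$ tends to $+\infty$ or to $-\infty$. Call the finitely many zeros $z_1,\dots,z_m$ of the first kind *dormant*. Put
$$Z=\operatorname{diag}(z_1,\dots,z_m)\oplus A_s,\qquad\Phi=[\varphi^{(n)}(z_j)]_{j\le m}\oplus I,\qquad\Gamma=\lim\Phi\Phi^*,$$
$$G(\omega)=(\omega I-Z)^{-1},\qquad M=\int G\,d\nu,\qquad\Sigma=\int G\Gamma G^*\,d\nu.$$
Then $\Sigma\succ0$. With $\Delta=\hat A_N-A$, we have in operator norm
$$N(XX^*)^{-1}=\Phi^*\Sigma^{-1}\Phi+o(1),\tag{5}$$
$$\Delta^*\Delta=\Phi^*\Sigma^{-1}\big(M\Gamma M^*+\tau^{-1}\Sigma\big)\Sigma^{-1}\Phi+o(1),\tag{6}$$
$$\Phi\Delta=\Gamma M^*\Sigma^{-1}\Phi+o(1).\tag{7}$$
The matrix $\hat Z=Z+\Gamma M^*\Sigma^{-1}$ has spectral radius below one. If $Z$ is empty, the right sides of (5)–(7) are $o(1)$.

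*Proof.* If $v\Sigma v^*=0$, then the rational function $vG(\omega)\Gamma^{1/2}$ vanishes identically. Its residue at $z_j$ gives $v_j=0$, because $\Gamma_{jj}>0$. The stable part of $v$ then vanishes too. So $\Sigma\succ0$.

Next, $\hat Z\Sigma=\int\omega\,G\Gamma G^*d\nu$. If $v\hat Z=\zeta v$ with $v\neq0$, then $\zeta$ is the mean of $\omega$ under the probability measure proportional to $vG\Gamma G^*v^*d\nu$. This measure has a density, so $|\zeta|<1$.

In the rest of the proof, $z_j$ stands for $z_j^{(n)}$ in $Z$, $G$ and $\Phi$. This changes them by $o(1)$.

*Step 1: the slow coordinates.* Expand $G(\omega)=\sum_{l\in\mathbb Z}G_l\omega^l$ on the circle. The $G_l$ decay geometrically, uniformly in $n$. Put
$$Y=\sum_lG_l\Phi E_l,\qquad Y_\perp=Y(I-\Pi),\qquad L=N^{-1}Y_\perp E_0^*,\qquad\zeta_j=(z_j^{-k})_{k\ge1}.$$
Row $j\le m$ of $Y$ is $-\sum_{l\ge0}z_j^{-l-1}(\Phi E_l)_j$. The remaining rows of $Y$ are the stable rows of $X$.

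The rows of $\Phi$ and the vectors $\zeta_j$ converge in $\ell^2$. So the entrywise limits and norm bounds of Lemma 9 give $\|Y\|=O(\sqrt N)$ and
$$\tfrac1NY_\perp Y_\perp^*\to\Sigma,\quad L\Phi^*\to M\Gamma,\quad LL^*\to M\Gamma M^*+\tfrac1\tau\Sigma,\quad YV^*\zeta_j=o(\sqrt N).\tag{8}$$
In particular $\|Y_\perp^\dagger\|=O(N^{-1/2})$.

Apply Lemma 8 with $\tau'\in(\tau_0,\tau)$. The dormant zeros have $\sqrt N|d(z_j)|\to\infty$. The other zeros and the remainder in (4) contribute at most $\eta r^{-k}$, with $\eta=o(N^{-1/2})$. Write $g=(g_e,g_s)$ for the explosive and stable parts of a vector. Substituting (4) into (2) gives
$$O(g_e+Rp)=\sum_{j\le m}d(z_j)\,(\Phi g-Yp)_j\,\zeta_j+\rho(g,p),\tag{9}$$
where $\rho$ is linear and $\|\rho(g,p)\|\le C\eta(\|g\|+\sqrt N\|p\|)$.

*Step 2: a right inverse of $X$.* Fix a unit vector $g$. For $q$ in the range of $\Pi$, put
$$p(q)=q+Y_\perp^\dagger(\Phi g-Yq).$$
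Then $Yp(q)=\Phi g$ and $Vp(q)=Vq$. The sum in (9) therefore vanishes, and
$$q\mapsto V^*O(g_e+Rp(q))=V^*\rho(g,p(q))$$
is an affine map with Lipschitz constant $O(\eta\sqrt N)=o(1)$. Its fixed point has norm $O(\eta)$.

At the fixed point, $Vp=O(g_e+Rp)$, because $O$ and $V$ have the same range. By (2), the explosive part of $Xp$ is $g_e$. The stable part is $g_s$ because $Yp=\Phi g$. Thus $X$ has full row rank, and uniformly in $g$,
$$Xp=g,\qquad p=Y_\perp^\dagger\Phi g+o(N^{-1/2}).\tag{10}$$

*Step 3: this solution has nearly minimal norm.* Let $u$ be a unit vector in $\ker X$. By (2) and (9),
$$Vu=-\sum_jd(z_j)(Yu)_j\zeta_j+o(1).$$
The $\zeta_j$ converge to linearly independent vectors, so $d(z_j)(Yu)_j=O(1)$. The stable coordinates of $Yu$ vanish. Hence $Yu=o(\sqrt N)$.

The last limit in (8) also gives $Y\Pi u=YV^*Vu=o(\sqrt N)$. So $Y_\perp u=o(\sqrt N)$, uniformly in $u$. It follows that the projection of $Y_\perp^\dagger\Phi g$ onto $\ker X$ is $o(N^{-1/2})$. Since $X^\dagger g$ is the projection of $p$ onto $(\ker X)^\perp$, equation (10) yields
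$$X^\dagger=Y_\perp^\dagger\Phi+o(N^{-1/2}).$$

This and (8) give (5). They also give $\Delta=E_0X^\dagger=L^*\Sigma^{-1}\Phi+o(1)$, from which (6) and (7) follow. ∎

**Remark 11.** For a Jordan block, $\Phi A=Z\Phi+o(1)$, whereas (7) says that $\Phi\hat A_N=\hat Z\Phi+o(1)$. So OLS replaces the dormant explosive modes by stable ones. The limiting error in (6) has one nonzero singular value for each dormant zero and each stable coordinate. It loses one of them whenever a zero wakes.

### B. The learning time of a Jordan block

Let $A=J_n(\lambda)$ with $\lambda>1$. Then $F$ and $\kappa$ are the functions displayed in the introduction, and $\kappa(1)=\frac{\lambda+1}{\lambda-1}$.

**Theorem 12.** We have $\tau_0=\kappa(\max\{1,\lambda-1\})$. Almost surely, $\tau^*=\max_{F(z)=0}\kappa(z)$ exists and lies in $(\tau_0,\infty)$. Let $z^*$ be a maximizer of least modulus, and put
$$t_n^*=\tau^*n+\frac{\log n}{2\log|z^*|}.$$
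Statements 1–3 below hold almost surely as $n\to\infty$.

1. For $N\ge t_n^*+C$, we have $\|\hat A_N-A\|\le Ce^{-c(N-t_n^*)}$. There is a random $\epsilon_0>0$ such that, for every $\epsilon\in(0,\epsilon_0)$, the last $N$ with $\|\hat A_N-A\|>\epsilon$ is $t_n^*+O(1)$.
2. For every $\beta>0$ there are random $\epsilon>0$ and $k<\infty$ such that $\|\hat A_N-A\|>\epsilon$ for all but at most $k$ integers $N\in[(1+\beta)n,(\tau^*-\beta)n]$.
3. Let $\tau>\tau_0$ and $N=\lfloor\tau n\rfloor$. Then $\sigma_{\min}(X)\asymp\sqrt n$ if $\tau^*>\tau$, and $\sigma_{\min}(X)\ge e^{cn}$ if $\tau^*<\tau$.
4. Both events in statement 3 have positive probability. As $\tau\to\infty$,
$$\mathbb P[\tau^*>\tau]\sim\frac2\pi\sqrt{1+(\lambda^2-1)^2}\;\lambda^{-\tau}.$$

*Proof.* Put $x_\lambda=\max\{1,\lambda-1\}$. On the unit circle, $\kappa\le\kappa(1)$. On $|z-\lambda|=1$, identity (3) gives
$$\kappa=\frac{\log(1+(\lambda^2-1)s)}{\log(1+s)},\qquad s=|z|^2-1.$$
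This is at most $\max\{1,\lambda^2-1\}$, which is at most $\kappa(1)$ when $\lambda\le2$. When $\lambda>2$ it decreases in $s$, and $\partial D$ does not meet the unit circle. In both cases $\tau_0=\kappa(x_\lambda)$.

For $0<y<\log\lambda$, the derivative of $y\,\kappa(e^y)$ is $\sinh(\log\lambda)/(\cosh(\log\lambda)-\cosh y)$, which increases strictly. So $\kappa$ increases strictly on $(1,\lambda)$.

For real arguments, $F$ has covariance
$$\mathcal K(x,y)=\frac1{(xy-1)\,(1-(x-\lambda)(y-\lambda))}.$$
As $x\downarrow x_\lambda$ with $y$ fixed, the correlation of $F(x)$ and $F(y)$ tends to zero. So for every $k$, the interval $(x_\lambda,\lambda)$ contains $k$ points with arbitrarily small pairwise correlations. The probability that $F$ has constant sign there is thus at most $2^{1-k}$ for every $k$. Hence almost surely some zero has $\kappa>\tau_0$. Only finitely many zeros exceed a given level above $\tau_0$, and $F(\lambda)\ne0$. This proves the claim about $\tau^*$.

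Almost surely, $F-F_n$ is exponentially small on compact sets. The same then holds for $z^{(n)}-z$, and therefore
$$t_n(z)=n\kappa(z)+\frac{\log n}{2\log|z|}+o(1).\tag{11}$$

*Statement 1.* Apply Lemma 8 with $\tau'\in(\tau_0,\tau^*)$. For $N\ge t_n^*$ it gives $\|\gamma_k\|\le Cn^{-1/2}r^{t_n^*-N-k}$. The quantity $h$ of Theorem 5 is then at most $C\sqrt{N/n}\,r^{t_n^*-N}$, and $N/n\le C(1+N-t_n^*)$. So for $N\ge t_n^*+C$,
$$\sigma_{\min}(X)\ge c\sqrt n\,r^{N-t_n^*}.\tag{12}$$
Together with $\|E_0\|\le C\sqrt N$, this gives the upper bound.

Now take any sequence with $N-t_n^*\to-\infty$ and $N-t_n^*=o(\log n)$. By (11), Theorem 10 applies, and the dormant zeros are those with $\kappa(z)=\tau^*$ and $|z|=|z^*|$. By (6), the error tends to a number $\epsilon_0>0$ that does not depend on the sequence. Suppose that for some $\epsilon<\epsilon_0$, the last time with error above $\epsilon$ fell unboundedly far below $t_n^*$ along a subsequence. We could then choose such a sequence after that time, which is a contradiction.

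*Statement 2.* Choose $\tau_1\in(\max\{\tau_0,\tau^*-\beta\},\tau^*)$ different from $\kappa(z)$ for every zero $z$, and put $N_0=\lfloor\tau_1n\rfloor$. At time $N_0$, the zero $z^*=z_j$ is dormant. The matrix $\Gamma$ is invertible, by Vandermonde's determinant. Let $u$ be row $j$ of $\Sigma\Gamma^{-1}\Phi\,N_0(X_{N_0}X_{N_0}^*)^{-1}$. By (5),
$$u=\varphi^{(n)}(z^*)+o(1),\qquad\|uX_{N_0}\|=O(\sqrt n).$$
In particular $\|uA-z^*u\|\to0$. By Lemma 1 and Borel–Cantelli, $\sigma_{\min}(X_N)\ge c\sqrt n$ for $N\ge(1+\beta)n$. Lemma 2 therefore rules out $k$ accurate times, once $k$ is a large enough constant.

*Statement 3.* If $\tau^*<\tau$, use (12). If $\tau^*>\tau$, apply (5) at a level $\tau_1\in(\tau,\tau^*)$ chosen as above, and use monotonicity in $N$. The matching lower bound is Lemma 1.

*Statement 4.* Write $zF=w_{0,0}+H$, with $H$ independent of $w_{0,0}$. With positive probability, $|w_{0,0}|$ exceeds the maximum of $|H|$ on the compact set $\{z\in D:\kappa\ge\tau\}$. On that event $\tau^*<\tau$.

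The condition $\kappa(z)>\tau$ reads $|z-\lambda|<|\lambda z-1||z|^{-\tau}$. As $\tau\to\infty$ this region shrinks exponentially fast to $\lambda$. So it lies between discs centered at $\lambda$ with radii $(1\pm o(1))(\lambda^2-1)\lambda^{-\tau}$.

By Gaussian regression,
$$F(z)=\frac{\mathcal K(z,\lambda)}{\mathcal K(\lambda,\lambda)}\big(F(\lambda)-\tilde H(z)\big),$$
where $\tilde H$ is independent of $F(\lambda)$, is real on the real axis, and vanishes at $\lambda$. Moreover
$$\frac{\operatorname{Var}\tilde H'(\lambda)}{\mathcal K(\lambda,\lambda)}=\partial_x\partial_y\log\mathcal K(\lambda,\lambda)=1+(\lambda^2-1)^{-2}.$$
The function $F$ has a zero within distance $s$ of $\lambda$ exactly when $F(\lambda)$ lies in the image of that disc under $\tilde H$. For small $s$, $\tilde H$ is injective on the disc. The real points of the image then form an interval around zero of length $(2+o(1))s|\tilde H'(\lambda)|$. They always lie within $s\sup|\tilde H'|$ of zero. By dominated convergence, the probability of such a zero is asymptotic to
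$$\frac{2s\,\mathbb E|\tilde H'(\lambda)|}{\sqrt{2\pi\mathcal K(\lambda,\lambda)}}=\frac{2s}\pi\sqrt{1+(\lambda^2-1)^{-2}}.$$
Substituting the radius proves the tail formula. In particular $\mathbb P[\tau^*>\tau]>0$ for every $\tau$. ∎

## VI. Minimax Sample Complexity with and without a Restart

Fix $\lambda>1$, and put $r_0=\min\{1,\lambda-1\}/16$. Let $\mathbb D_s$ be the closed disc of radius $s$ centered at $\lambda$. The results of this section hold at finite $n$.

**Lemma 13.** Let $A=J_n(\lambda)$ and $s=\frac{r_0}2(\lambda+1)^{-N/n}$. With probability at least $cs$, some $z\in[\lambda,\lambda+s]$ satisfies $\|\varphi^{(n)}(z)X_N\|\le C\sqrt N$.

*Proof.* Let $F^{[t]}$ be the function $F$ built from the noise $w_t,w_{t+1},\dots$, and write $zF=w_{0,0}+H$. All suprema are over $\mathbb D_{r_0}$. Consider the event
$$\sup|H|\le C,\qquad\sum_{t=1}^{N-1}\sup|F^{[t]}|^2\le CN,\qquad|H(\lambda+s)-H(\lambda)|\ge s/4.$$
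It is independent of $w_{0,0}$. It has probability at least $\frac12$, by Markov's inequality and because the increment is Gaussian with variance at least $s^2$. Given this event, $-w_{0,0}$ falls between $H(\lambda)$ and $H(\lambda+s)$ with probability at least $cs$. Then $\sup|F|\le C$, and $F(z)=0$ for some $z\in[\lambda,\lambda+s]$.

The coordinates of $x_t$ are the first $n$ Taylor coefficients at $\lambda$ of $f_t(\zeta)=\zeta^tF(\zeta)-F^{[t]}(\zeta)$. For $1\le t<N$, Cauchy's estimate gives
$$|\varphi^{(n)}(z)x_t-f_t(z)|\le2(s/r_0)^n\sup|f_t|\le C+2\sup|F^{[t]}|.$$
Since $f_t(z)=-F^{[t]}(z)$, summing squares proves the claim. ∎

Consider the class
$$\mathcal C_n=\{J_n(\lambda)+U:\ U\text{ real and strictly lower triangular},\ \|U\|\le\tfrac12\}.$$
Every member is similar to $J_n(\lambda)$, so it is regular and explosive. For $q\in\{1,2\}$, let $N_q(\epsilon,\delta)$ be the least $N\geq1$ for which some estimator $\tilde A$, based on $q$ independent trajectories of length $N$, satisfies
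$$\sup_{A\in\mathcal C_n}\mathbb P[\|\tilde A-A\|>\epsilon]\le\delta.$$

**Theorem 14.** For all $n\ge2$, $\delta\le c$ and $\epsilon\le c/\sqrt{\log(1/\delta)}$,
$$N_1(\epsilon,\delta)\asymp n\log\frac1\delta+\log\frac1\epsilon,\qquad N_2(\epsilon,\delta)\asymp n+\log\frac1\delta+\log\frac1\epsilon.$$
OLS on the pooled data attains both upper bounds, for all $\epsilon,\delta\in(0,\frac12)$.

For OLS on one trajectory, the product is needed even at constant accuracy. There are $\epsilon_1>0$ and $k$, depending only on $\lambda$, with the following property. If $A=J_n(\lambda)$ and $N\ge Cn$, then
$$\max_{N-k\le N'<N}\mathbb P[\|\hat A_{N'}-A\|>\epsilon_1]\ge c(\lambda+1)^{-N/n}.\tag{13}$$

*Proof.* *Step 1: approximate eigenvectors.* Let $A\in\mathcal C_n$, $T=A-\lambda I$ and $u=z-\lambda$. Let $T'$ and $I'$ be $T$ and $I$ with the first row and last column deleted. Then $T'$ is within $\frac12$ of the identity. So the row vector
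$$\phi(z)=\big(1,\ u\,e_0^T(T'-uI')^{-1}\big)$$
is holomorphic on $\mathbb D_{4r_0}$, with norm at most $2$.

By construction $\phi(z)(zI-A)=\psi(z)e_{n-1}^T$ for a scalar function $\psi$. Hence $1=\psi\,e_{n-1}^T(uI-T)^{-1}e_0$. The second factor has a pole of order exactly $n$, so $u^n$ divides $\psi$. It follows that $\phi f(A)\equiv f\phi$ modulo $u^n$. Therefore every vector $g$ equals $f(A)e_0$ with $f=\phi g$.

For trajectory $i$, put $F^i=\sum_tz^{-t-1}\phi w^i_t$. Then $\xi^i=F^i(A)e_0$, and so
$$X^i=F^i(A)K_{e_0}-R^i.$$

*Step 2: a Bézout identity gives a right inverse.* Suppose $\sum_{i\le q}b_iF^i=1$ on $\mathbb D_s$, where $s\le r_0$ and the $b_i$ are holomorphic with $|b_i|\le H$. Put $r=\lambda-r_0$. By (1),
$$\|a_{e_0}A^{-N-k}b_i(A)\|=\Big\|\frac1{2\pi}\oint_{\partial\mathbb D_s}z^{-k}Wb_i\phi\,dz\Big\|\le\eta r^{-k},\qquad\eta=H(C/s)^nr^{-N}.$$
With probability at least $1-\delta/3$, we have $\sum_{i,t}\|w_t^i\|^2/(t+1)^2\le Cn/\delta$. Then $\|E_l^i\|\le C(N+l)\sqrt{n/\delta}$ for all $l\ge0$. On this event the affine map
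$$(p_i)_{i\le q}\mapsto\Big(V^*O_{e_0}b_i(A)\big(g+\textstyle\sum_jR^jp_j\big)\Big)_{i\le q}$$
has Lipschitz constant at most $\vartheta=C\eta N\sqrt{n/\delta}$.

If $\vartheta\le\frac12$, the map has a fixed point of norm at most $C\eta\|g\|$. By Lemma 4, the fixed point satisfies $K_{e_0}p_i=b_i(A)(g+\sum_jR^jp_j)$. Multiplying by $F^i(A)$ and summing gives $\sum_iX^ip_i=g$. So the pooled data matrix has a right inverse of norm at most $C\eta$, and the OLS error is at most $C\vartheta$. It therefore suffices that
$$N\ge C\Big(\log H+n\log\frac Cs+\log\frac1{\epsilon\delta}\Big).\tag{14}$$

*Step 3: the upper bounds.* With probability at least $1-\delta/3$, the $F^i$ and their derivatives are bounded by $\Lambda=C/\delta$ on $\mathbb D_{3r_0}$.

Let $q=1$. With probability at least $1-\delta/3$, we have $|F^1(\lambda)|\ge c\delta$. Take $b_1=1/F^1$, $s=c\delta^2$ and $H=C/\delta$ in (14).

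Let $q=2$. The function $z^2F^i(z)$ equals $zw^i_{0,0}+w^i_{1,0}$ plus an independent term. Taking imaginary and real parts in turn gives
$$\mathbb P[|F^i(z)|\le y]\le Cy\min\{1,y/|\operatorname{Im}z|\}.$$
Suppose both $|F^i|$ are at most $h<r_0$ at some point of $\mathbb D_{2r_0}$. Then both are at most $2\Lambda h$ at a nearby point of the square grid of mesh $h$ through $\lambda$. By independence and a union bound, the latter has probability at most
$$\frac Ch(\Lambda h)^2\sum_{j\in\mathbb Z}\min\{1,2\Lambda/|j|\}^2\le C\Lambda^3h.$$
This is at most $\delta/3$ for $h=c\delta^4$. Outside this event, Theorem 3 provides $b_1,b_2$ with $H\le\delta^{-C}$. Take $s=r_0$ in (14).

*Step 4: the lower bounds.* Let $m=\lfloor n/2\rfloor$. Let $U$ vanish outside its lower left $(n-m)\times m$ block $\Theta$, and give $\Theta$ independent $\mathcal N(0,\frac1{256n})$ entries. Then $\mathbb E\|\Theta\|\le\frac18$, so $\mathbb P[\|\Theta\|>\frac12]\le\frac14$.

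The first $m$ coordinates follow the system $J_m(\lambda)$ and are independent of $\Theta$. Let $X'$ be their pooled data matrix and $\sigma=\sigma_{\min}(X')$. Let $v$ be a unit eigenvector of $X'X'^T$ for $\sigma^2$. Given these coordinates, the remaining data are equivalent to $\Theta X'$ plus standard Gaussian noise. So the posterior law of $\Theta v$ is Gaussian with covariance $(256n+\sigma^2)^{-1}I_{n-m}$.

If $\epsilon\le c$ and $\sigma\le c\sqrt n/\epsilon$, Anderson's inequality shows that any estimator errs by more than $\epsilon$ with posterior probability at least $\frac12$. Since $\sigma$ is independent of $\Theta$, discarding the event $\|\Theta\|>\frac12$ leaves
$$\sup_{A\in\mathcal C_n}\mathbb P[\|\tilde A-A\|>\epsilon]\ge\tfrac14\,\mathbb P[\sigma\le c\sqrt n/\epsilon].\tag{15}$$
We apply (15) in four ways. The last two use $\epsilon\le c/\sqrt{\log(1/\delta)}$.

- If $qN<m$, then $\sigma=0$. So $N_q\ge cn$.
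- The first row of $X'$ has norm at most $C\lambda^N$ with probability at least $\frac12$. So $N_q\ge c\log(1/\epsilon)$.
- All entries of that row lie in $[-1,1]$ with probability at least $e^{-CN}$, and then $\sigma\le\sqrt{2N}$. So $N_q\ge c\log(1/\delta)$.
- If $q=1$, Lemma 13 gives $\sigma\le C\sqrt N$ with probability at least $c(\lambda+1)^{-N/m}$. So $N_1\ge cn\log(1/\delta)$.

*Step 5: proof of (13).* For $N\ge4n$, Lemma 1 gives $\sigma_{\min}(X_{\lceil N/2\rceil})\ge c\sqrt N$ outside an event of probability $(\lambda+1)^{-2N}$. On the event of Lemma 13, the unit row $u$ proportional to $\varphi^{(n)}(z)$ satisfies
$$\|uX_N\|\le C\sqrt N,\qquad\|uA-zu\|\le(\lambda+1)^{-N/n}.$$
Choose $k$ with $2C\lambda^{-k}<c$, and put $\epsilon_1=\frac14(\lambda+3)^{-k}$. Once $N/n$ exceeds a constant, both events hold together with probability at least $c'(\lambda+1)^{-N/n}$, and Lemma 2 applies. It shows that the error exceeds $\epsilon_1$ at one of the times $N-k,\dots,N-1$. ∎

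**Remark 15.** In the explosive bounds of [5], [6], the coefficient of $\log(1/\delta)$ in the sample size does not depend on the block size. Theorem 14 shows that it must grow linearly with that size. The bound in [6] uses the infimum of the least eigenvalue of $\sum_tA^{-t}vv^T(A^{-t})^T$ over vectors $v$ whose entries all have modulus at least one. This infimum is already zero for $J_2(\lambda)$. Indeed, along $v=(1,s)^T$ with $s\to\infty$, the determinant is constant while the trace diverges.

## VII. A Large Explosive Block beside a Small Stable Block

The experiment in [1] uses $J_{47}(1.5)\oplus J_3(-0.5)$ with $50\le N\le100$. For $\lambda=1.5$, Theorem 12 gives $\tau_0=5$, and the constant in the tail formula is about $1.02$. So for large $n$, the explosive block is not learned before time $5n$. The proof of statement 2 of that theorem is unchanged by a stable block, so the error is of constant order at essentially all the ratios $N/n$ used in [1]. These are asymptotic statements in exact arithmetic with $x_0=0$, and we do not claim that they reproduce the plotted values.

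The explosive block also biases the estimate of the stable block, although the two evolve independently. For $\tau>\tau^*$ there are no dormant zeros. Since $\nu_l=\mathbf 1_{l=0}-\lambda^{-|l|}/\tau$, we have $M=-\tau^{-1}(\lambda I-A_s)^{-1}$. By (7), the estimate of $A_s$ converges to $A_s+M^*\Sigma^{-1}$, which differs from $A_s$. For a scalar block $A_s=\alpha$, the limit is
$$\alpha-\frac{1-\alpha^2}{\tau(\lambda-\alpha)-(\lambda+\alpha)}.$$

## VIII. Conclusion and Future Work

A large explosive Jordan block delays learning even though it is regular, and the least singular value of its data matrix does not concentrate. The cause is a finite set of unexcited approximate eigenvalues, located at the zeros of a Gaussian analytic function. These zeros determine the learning time and the limiting error of OLS. They also explain why one restart can shorten the required trajectory by a factor of order $\min\{n,\log(1/\delta)\}$.

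Three cases remain open here. For a Jordan block with $1<N/n\le\tau_0$, we bound the error from below but do not find its limit. Theorem 10 requires the stable block to have fixed dimension. Finally, $F$ gives nonvanishing weight to individual noise variables, so we expect the law of $\tau^*$ to depend on the noise distribution.
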